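# Minimax Regret for Fair Ad Auctions with Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser bids in $T$ second price auctions. After every auction, the numbers of users it has reached in $m$ demographic groups must be within $K$ of each other. It knows neither the group frequencies nor the law of the competing bids, and it sees a price only when it wins. For two groups and continuous bids, the best previous regret bound we know of is $\tilde O(DT^{2/3})$, where $D\ge 2K$ is the diameter of the underlying Markov decision process (MDP). For $m$ groups this MDP has exponentially many states.

We give an algorithm that never violates the constraint and has expected regret $O(\sqrt{mT}\log^{3/2}T)$ against the exact optimal policy, for every $K$ and every market. No bound uniform in $K$ can beat $\sqrt{mT}$, even if all prices are revealed. The upper bound extends to unequal target shares. In contrast, parity imposed separately on overlapping attributes can force linear regret.

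**Keywords:** *Fairness, Repeated auctions, Censored feedback, Minimax regret, Markov Decision Process*

## 1 Introduction

An advertiser who bids the same amount for every user may still reach a skewed audience, because its competitors make some groups more expensive than others. One remedy is to redesign the auction [5]. Nasr and Tschantz [13] instead constrain the advertiser: after every auction, its win counts in any two groups may differ by at most $K$. They define this **$K$-parity constraint** for any set of groups, and compute optimal bids for two groups in a known market.

Our starting point is the thesis of Acharya [2], in which the law of the competing bids is unknown. By adapting UCRL2 [3], it obtains for two groups a regret of $\tilde O(D\sqrt{AT})$ with $A$ possible bids, and $\tilde O(DT^{2/3})$ with continuous bids. Crossing gender with race and age already gives dozens of groups, and there are then $(K+1)^m-K^m$ possible imbalances. **We ask what it costs to learn the optimal fair bidding policy, for any number of groups and any tolerance.**

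Two lines of work come close. Dual methods treat fairness as a penalty on the final allocation [4, 6], allow a slack of about $\sqrt T$ [7], or trade regret against a growing queue length [19]. They do not cover a hard constraint with constant $K$. For structured MDPs there are diameter-free bounds for a single queue [18], $\tilde O(\sqrt T)$ bounds for state-dependent bidding when all prices are revealed [8], and episodic bounds that depend on the dimension of a discrete exogenous input [17]. To our knowledge, none of these gives regret polynomial in $m$ and uniform in $K$ for our problem.

### 1.1 Contribution

1) **The regret is $O(\sqrt{mT}\log^{3/2}T)$ under censored feedback** (Theorem 5). The bound does not involve $K$, the diameter, the number of states or the frequency of the rarest group. Price distributions are arbitrary.

2) **This is the best bound uniform in $K$, up to logarithms** (Theorem 6). Moreover, the exponent of $T$ is optimal for every fixed $m$ and $K$.

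3) **Overlapping groups can make learning impossible** (Theorem 7). With parity on each of several binary attributes, every algorithm has linear worst-case regret.

The main new step is a way to pay for censoring while almost never changing the policy. We explore once, using heavy-tailed random overbids. The estimation error of all later bids is then charged to their overpayment, which is in turn bounded through the regret itself.

Several ingredients are borrowed. The form of the optimal bid is from [13, 2]. Our balancing rule follows drift-plus-penalty and mirror backpressure [14, 11]. The overbid distribution is a form of inverse gap weighting [1, 9]. Our estimator is a relative of Kaplan–Meier [12] and of the interval splitting in [10]. The coupling in Lemma 2 is a standard lattice argument [15], and Theorem 6 uses the methods of Assouad and Le Cam [16].

### 1.2 Organisation of the paper

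Section 2 sets up the problem and Section 3 treats a known market. Section 4 presents the algorithm and Section 5 states the lower bounds. Appendix A proves the upper bound and Appendix B the lower bounds.

## 2 Ad auction platform with many groups

### 2.1 Auctions and feedback

In slot $t\le T$ a user of group $\theta_t\in\{1,\dots,m\}$ arrives. The highest competing bid, called the **price**, is $D_t\in[0,1]$. The pairs $(\theta_t,D_t)$ are i.i.d. Group $i$ has probability $p_i$ and its price has cdf $g_i$. We call $(p,g)$ the **market**.

The advertiser knows its expected value $v_i\in[0,1]$ for each group. It sees $\theta_t$, bids $b_t$, and wins if $D_t\le b_t$. A negative bid means abstaining, and a bid above 1 acts as a bid of 1. With $W_t$ the indicator of a win, the reward is $r_t=W_t(v_{\theta_t}-D_t)$. Under **censored feedback** $D_t$ is revealed only after a win. Under **full feedback** it is revealed after every slot.

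For any number $\lambda$ and $w=v_{\theta_t}+\lambda$,
$$r_t=W_t(w-D_t)^+-W_t(D_t-w)^+-W_t\lambda. \tag{2.1}$$
We call $W_t(D_t-w)^+$ the **overpayment** relative to $\lambda$. We also write
$$\Psi_i(w):=\mathbb E[(w-D_t)^+\mid\theta_t=i]=\int_0^{w^+}g_i(u)\,du .$$

### 2.2 Fairness - Parity with target shares

Fix positive integers $K,a_1,\dots,a_m$ and put $M=\sum_i a_i$. The target share of group $i$ is $a_i/M$. Let $n_i(t)$ count the wins in group $i$ up to slot $t$.

**Definition 1.** *The advertiser satisfies $K$-parity if, after every slot,*
$$n(t)\in\mathcal N:=\{n\in\mathbb Z^m:\ n_i/a_i-n_j/a_j\le K\ \text{ for all } i,j\}.$$

Equal shares, $a_i=1$ and $M=m$, give the constraint of [13, 2]. Group $i$ is **open** at $n$ if $n+e_i\in\mathcal N$.

### 2.3 Goal

Let OPT be the largest expected total reward of a $K$-parity policy that knows the market. Let $\rho^*$ be the optimal long-run average reward. The **regret** of a learner is
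$$\Delta:=\mathrm{OPT}-\mathbb E\sum_{t\le T}r_t .$$
The benchmark in [2] is $T\rho^*$, and our upper bound covers both. The symbol $\lesssim$ hides an absolute constant.

## 3 The full information model

### 3.1 The parity MDP

The state is $n$ modulo $a=(a_1,\dots,a_m)$, so there are finitely many states. In the next lemma we allow $\sum_i p_i<1$, the remaining slots being unwinnable.

**Lemma 2.** *For every market there are $\rho$ and $h:\mathcal N\to\mathbb R$, with $h(n+a)=h(n)$ and $\max h-\min h\le 3MK$, such that*
$$\rho=\sum_i p_i\Psi_i(\beta_i(n))\qquad\text{for all } n\in\mathcal N. \tag{3.1}$$
*Here $\beta_i(n):=v_i+h(n+e_i)-h(n)\ge0$ if $i$ is open at $n$, and $\beta_i(n):=-1$ otherwise.*

*Proof.* Let $V$ be the optimal value with discount $\gamma<1$. If a win is worth $w$, the best bid is $w$ and it earns $\Psi_i(w)$. Seeing the price before bidding would earn no more. Hence
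$$(1-\gamma)V(n)=\sum_{i\text{ open}}p_i\Psi_i\big(v_i+\gamma V(n+e_i)-\gamma V(n)\big).$$

Take $n\ge n'$ in $\mathcal N$, and let $n'(t)$ be the optimal trajectory from $n'$. The set $\mathcal N$ is closed under coordinatewise maximum, so $n\vee n'(t)$ is a feasible trajectory from $n$. It makes the same wins, except that it omits at most $n_i-n_i'$ in group $i$. Therefore
$$V(n)\ge V(n')-\sum_i v_i(n_i-n'_i).$$
In particular $V(n+e_i)\ge V(n)-v_i$ when $i$ is open.

For arbitrary $n,n'\in\mathcal N$, add an integer multiple of $a$ to $n$ so that $0\le (n_i-n_i')/a_i\le 2K+1$ for all $i$. This shows $\max V-\min V\le3MK$. Finally let $\gamma\to1$ along a sequence on which $(1-\gamma)V(0)$ and $V-V(0)$ converge. □

For every $K$-parity policy, with $\beta=\beta_{\theta_t}(n(t-1))$,
$$r_t+h(n(t))-h(n(t-1))=W_t(\beta-D_t)\le(\beta-D_t)^+, \tag{3.2}$$
with equality if $b_t=\beta$. Thus $\rho=\rho^*$, and no policy earns more than $t\rho^*+3MK$ in expectation in $t$ slots.

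Put $q:=\min_i p_i/a_i\le1/M$. For every $j$, the total number of wins is at most $M(n_j/a_j+K)$. Hence
$$\mathbb E\sum_{t\le T}W_t\le M(qT+K),\qquad 0\le\rho^*\le Mq. \tag{3.3}$$

### 3.2 Multipliers

A **multiplier** is a vector $\lambda\in\mathbb R^m$ with $\sum_i a_i\lambda_i=0$. Set
$$\|\lambda\|=\sum_i a_i|\lambda_i|,\qquad J(\lambda)=\sum_i p_i\Psi_i(v_i+\lambda_i).$$
If the numbers $n_i/a_i$ lie in an interval of length $s$, then
$$|\lambda\cdot n|\le s\|\lambda\|/2. \tag{3.4}$$

**Lemma 3.** *Every multiplier satisfies $\rho^*\le J(\lambda)$. For integers $0\le k<K$ it also satisfies*
$$\mathrm{OPT}\le TJ(\lambda)+(K-k)\|\lambda\|/2+Mk .$$

*Proof.* Consider any run and let $y=\min_i n_i(T)/a_i$. In group $i$ keep only the first $\lfloor a_i(y+K-k)\rfloor$ wins. This discards at most $a_ik$ wins, each with reward at most 1. The kept counts $n'$ have $n'_i/a_i\in[y,y+K-k]$. By (2.1) and (3.4), the kept wins earn at most
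$$\sum_t(v_{\theta_t}+\lambda_{\theta_t}-D_t)^++(K-k)\|\lambda\|/2 .$$
Take expectations. Dividing by $T$ and letting $T\to\infty$ gives the first claim. □

## 4 Online Learning

Throughout, $T\ge2$ and
$$L=8\ln T,\qquad R=\sqrt{MT},\qquad \kappa=\big\lfloor\sqrt{T/(ML)}\big\rfloor .$$

The learner rounds its bids down, and observed prices up, to the grid $\mathcal X=\{0,1/T,\dots,1\}$. It then plays exactly in the market with rounded-up prices, and its true reward is at least its reward there. Rounding lowers OPT and $T\rho^*$ by at most 1, since neither changes if prices are visible before bidding. **For the upper bound we therefore assume $D_t\in\mathcal X$**, and write $\mu_i$ for the price law of group $i$.

### 4.1 Why is censoring an obstacle?

By (3.2), each change of plan may cost order $MK$. To keep this cost of order $R$, we use episodes of length $KR$. But a whole episode could then be spent bidding into a range of prices that has hardly been observed. This would bring back a factor $K$. We prevent it with a first episode that explores every price a good policy might later pay.

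### 4.2 Balancing with random overbids

The following rule uses no price feedback.

**Algorithm 1** Balance($k$), for an integer $k$ with $2L\le k\le K$

> Set $\eta=L/k\le\frac12$ and $\sigma=(K-k)/(2T)$. Define
> $$F(u,s)=\frac{\cosh\big(\eta(|u|-s)^+\big)-1}{\eta},\qquad \phi_t(n)=\min_{z\in\mathbb R}\sum_i a_iF(n_i/a_i-z,\ \sigma t).$$
> In slot $t$:
> 1. Let $z_t$ attain the minimum in $\phi_t(n(t-1))$.
> 2. Set $\lambda_{t,i}=-\partial_uF(n_i(t-1)/a_i-z_t,\ \sigma t)$ for each $i$.
> 3. Draw an independent $\xi_t\ge0$ with $P(\xi_t\ge x)=1/(1+kx)$ for $x\ge0$.
> 4. Abstain if $\lambda_{t,\theta_t}<-T$. Otherwise bid $v_{\theta_t}+\lambda_{t,\theta_t}+\xi_t$.

The first-order condition for $z_t$ says that $\lambda_t$ is a multiplier.

**Lemma 4.** *Algorithm 1 always satisfies $K$-parity, and for every $H\le T$,*
$$\mathbb E\sum_{t\le H}r_t\ \ge\ \mathbb E\sum_{t\le H}\big(J(\lambda_t)+\sigma\|\lambda_t\|\big)-9LH/k .$$

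### 4.3 Estimating prices from censored data

Let $N_i(x)$ be the number of past slots with group $i$ and bid at least $x$. It is non-increasing in $x$.

Let $I$ be an interval of $\mathcal X$ with right endpoint $x$. Let $\hat\mu_i(I)$ be the fraction of those $N_i(x)$ slots whose price fell in $I$. Such slots were won, so this fraction is observed. Put
$$U_i(I)=\min\Big\{1,\ \Big(\sqrt{\hat\mu_i(I)}+2\sqrt{L/N_i(x)}\Big)^2\Big\},$$
with $U_i(I)=1$ if $N_i(x)=0$.

For grid points $x<1$, let $\tilde g_i(x)$ be the minimum of $\sum_I U_i(I)$ over all families of intervals covering $\mathcal X\cap[0,x]$. Let $\tilde g_i(1)=1$. Then $\tilde g_i$ is a cdf on $\mathcal X$.

### 4.4 The learning algorithm

**Algorithm 2** Overbid, then plan

> 1. If $\kappa<2L$, always abstain.
> 2. Otherwise, if $K>\kappa$, run Balance($\kappa$) in all $T$ slots.
> 3. Otherwise split time into episodes of $H=\lceil KR\rceil$ slots, the last possibly shorter.
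>    - In the first episode run Balance($K$) if $K\ge2L$, and abstain if not.
>    - At the start of each later episode compute the empirical group frequencies $\hat p$ and the cdfs $\tilde g$ from all past slots. Let $(\tilde\rho,\tilde h,\tilde\beta)$ be given by Lemma 2 for the market $(\hat p,\tilde g)$. Bid $\tilde\beta_{\theta_t}(n(t-1))$ throughout the episode.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $m,a,K,v$, all $T\ge2$ and every market, Algorithm 2 with censored feedback always satisfies $K$-parity and*
$$\max\{\mathrm{OPT},\,T\rho^*\}-\mathbb E\sum_{t\le T}r_t\ \le\ C\sqrt{MT}\,(\ln T)^{3/2}.$$

## 5 Limits of learning

Both results below hold for randomized learners that know $T$ and receive full feedback.

**Theorem 6.** *Take equal shares and $m\ge2$, and let the learner know $p$.*

*(a) There are absolute constants $c,C>0$ such that, if $C\sqrt{(T/m)\ln T}\le K\le T/(4m)$, every $K$-parity learner has $\Delta\ge c\sqrt{mT}$ on some instance.*

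*(b) For every fixed $m$ and $K\ge1$ there is $c_{m,K}>0$ such that, for all large $T$, every $K$-parity learner has $\Delta\ge c_{m,K}\sqrt T$ on some instance.*

With several sensitive attributes, Theorem 5 applies when the groups are their intersections. One could instead require **attribute-wise $K$-parity**: for each binary attribute, the numbers of users won with its two values always differ by at most $K$. Regret is then measured against the informed optimum under this constraint.

**Theorem 7.** *There are 20 binary attributes, nine user types with known values, and $c>0$ such that the following holds for all large $T$. Every learner that satisfies attribute-wise 2-parity and does not know the type frequencies has regret at least $cT$ in some market.*

## 6 Conclusion

Over all tolerances and markets, the minimax regret of bidding under parity among $m$ groups is $\sqrt{mT}$ up to logarithmic factors. The exponential state space, the continuum of bids and the censoring of lost prices do not worsen this rate, while overlapping groups can destroy it.

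Two questions remain. For small $K$ we determine the exponent of $T$, but not the best dependence on $m$. Also, step 3 of Algorithm 2 plans over the whole state space, so its running time is exponential in $m$.

## 7 Appendix A - Proof of the upper bound

The proof has five steps.

1. Analyse the balancing rule.
2. Reduce to the episodes after the first.
3. Construct a high probability event.
4. Bound the regret by estimation errors.
5. Bound these errors in terms of the regret.

### 7.1 The balancing rule

*Proof of Lemma 4.* The function $F$ is jointly convex, and $\partial_sF=-|\partial_uF|$. With $y_i=n_i(t-1)/a_i$, for every $z$,
$$F(y_i-z,\sigma(t-1))\ge F(y_i-z_t,\sigma t)-\lambda_{t,i}(z_t-z)+\sigma|\lambda_{t,i}| .$$
Multiplying by $a_i$ and summing gives $\phi_t(n(t-1))\le\phi_{t-1}(n(t-1))-\sigma\|\lambda_t\|$.

On $[u,u+1]$, the second $u$-derivative of $F$ is almost everywhere at most $\eta e^\eta(1+|\partial_uF(u,s)|)$. A win moves one $y_i$ by $1/a_i\le1$, and $e^\eta\le2$. Writing $\ell_t=\lambda_{t,\theta_t}$, Taylor's formula gives
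$$\phi_t(n(t))\le\phi_{t-1}(n(t-1))-\sigma\|\lambda_t\|+W_t\big(-\ell_t+\eta(1+|\ell_t|)\big). \tag{7.1}$$

**Parity.** A win requires $\ell_t\ge-T$, so the last term of (7.1) is at most $2T$. Since $\phi_0(0)=0$, we get $\phi_t(n(t))\le2T^2$. At the minimizing $z$, every $i$ therefore satisfies
$$\eta\big(|n_i(t)/a_i-z|-\sigma t\big)\le\ln(2+2T^2)\le L/2 .$$
Hence $|n_i(t)/a_i-z|\le\sigma T+k/2=K/2$, which implies $K$-parity.

**Reward.** With all sums over $t\le H$, let
$$P=\sum W_t\ell_t^+,\qquad Q=\sum W_t\ell_t^-,\qquad S=\sigma\sum\|\lambda_t\|,\qquad \Gamma=\sum W_t(D_t-v_{\theta_t}-\ell_t)^+ .$$
An overpayment of $x>0$ requires $\xi_t\ge x$, and $x/(1+kx)\le1/k$. So $\mathbb E\Gamma\le H/k$. Also $\ell_t^-\le1+(D_t-v_{\theta_t}-\ell_t)^+$, so $Q\le H+\Gamma$.

Summing (7.1) and using $\phi_H\ge0$ gives $P-Q+S\le\eta(H+P+Q)$. As $\eta\le1/2$, this implies $P\le3Q+H$. Substituting back,
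$$P-Q+S\le\eta(2H+4Q)\le6\eta H+2\Gamma .$$
The rule wins whenever $D_t\le v_{\theta_t}+\ell_t$. Thus (2.1) yields
$$\mathbb E\sum r_t=\mathbb E\Big[\sum J(\lambda_t)-\Gamma-P+Q\Big]\ge\mathbb E\Big[\sum J(\lambda_t)+S\Big]-6\eta H-3H/k .$$
Since $1/k\le\eta=L/k$, the lemma follows. □

### 7.2 Reductions

Algorithm 2 satisfies parity by Lemma 4, and because $\tilde\beta_i=-1$ for groups that are not open. We must bound the regret, against either benchmark, by $O(L^{3/2}R)$.

If $\kappa<2L$, then $T\lesssim ML^3$, so the regret is at most $T\lesssim L^{3/2}R$.

If $K>\kappa\ge2L$, Lemma 3 gives
$$J(\lambda_t)+\sigma\|\lambda_t\|\ge\max\{\rho^*,(\mathrm{OPT}-M\kappa)/T\}.$$
By Lemma 4 the regret is at most $M\kappa+9LT/\kappa\lesssim L^{3/2}R$.

From now on we are in step 3 of the algorithm, so
$$MK\le R/\sqrt L,\qquad KR\le H\le T,\qquad m\le T. \tag{7.2}$$
If $q<12L/R$, then (3.3) bounds the regret by $2M(qT+K)\lesssim LR$. So we may assume $q\ge12L/R$, which gives $qH\ge12L$.

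Since $\mathrm{OPT}\le T\rho^*+3MK$, it suffices to compete with $T\rho^*$. If $K\ge2L$, the first episode loses at most $9LH/K\lesssim LR$, by Lemmas 3 and 4. If $K<2L$, it loses at most $H\lesssim LR$. It remains to bound
$$\Delta':=(T-H)\rho^*-\mathbb E\sum_{t>H}r_t ,$$
and we may assume $\Delta'\ge0$.

### 7.3 The high probability event

Write $N_i^+=N_i+L$. When $K\ge2L$, define from the first episode
$$c_i(x):=1+\frac KH\sum_{s\le H}(x-v_i-\lambda_{s,i})^+ .$$

**Lemma 8.** *There is an event $\mathcal E$ of probability $1-O(T^{-2})$ on which the following hold for all $i$ and all $x\in\mathcal X$.*

*(i) At all times $\mathrm{err}_i(x):=\tilde g_i(x)-g_i(x)\ge0$, and*
$$\mathrm{err}_i(x)\lesssim\sqrt{L/N_i^+(x)}, \tag{7.3}$$
$$\mathrm{err}_i(x)\lesssim L\sqrt{\sum_{x'\le x}\frac{\mu_i(x')}{N_i^+(x')}}+\frac L{N_i^+(x)}. \tag{7.4}$$

*(ii) After any $t\ge H$ slots, $|\hat p_i-p_i|\le\epsilon_tp_i$, where $\epsilon_t=\sqrt{3L/(qt)}\le1/2$.*

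*(iii) Each episode has at most $B_i:=2p_iH$ users of group $i$.*

*(iv) If $K\ge2L$, then $N_i^+(x)\ge B_i/(8c_i(x))$ from the end of the first episode on.*

*Proof.* (i) Fix $i$ and an interval $I$ with right endpoint $x$. Whether a slot counts towards $N_i(x)$ is decided before its price is revealed. The prices in the counted slots, padded with fresh draws, are therefore i.i.d. with law $\mu_i$.

Write $\mu=\mu_i(I)$ and $s=\sqrt{L/N}$. For each sample size $N\ge1$, Bernstein's inequality gives $|\hat\mu-\mu|\le\sqrt{2\mu}\,s+s^2$ with probability at least $1-2e^{-L}$. This implies $\sqrt\mu-2s\le\sqrt{\hat\mu}\le\sqrt\mu+s$. Take a union bound over the $O(T^4)$ triples $(i,I,N)$. Using $U_i\le1$ when $N_i(x)<L$, we obtain
$$0\le U_i(I)-\mu_i(I)\lesssim\sqrt{\mu_i(I)L/N_i^+(x)}+L/N_i^+(x).$$

Hence $\tilde g_i\ge g_i$. Covering $[0,x]$ by one interval gives (7.3). For (7.4), cover it by the non-empty sets $\{x'\le x:2^j\le N_i^+(x')<2^{j+1}\}$. These are $O(L)$ intervals, because $N_i$ is monotone. Apply Cauchy–Schwarz to the square root terms, and sum the other terms as a geometric series.

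(ii) and (iii) follow from multiplicative Chernoff bounds and a union bound, since $p_i\ge q$ and $qH\ge12L$.

(iv) For $s\le H$, let $X_s$ indicate that $\theta_s=i$ and $b_s\ge x$. Let $\pi_s$ be its conditional probability given the past. Then
$$\pi_s\ge\frac{p_i}{1+K(x-v_i-\lambda_{s,i})^+}-\frac1T .$$
The term $1/T$ covers abstention, since the fraction is at most $1/T$ when $\lambda_{s,i}<-T$. By Jensen's inequality, $\sum_s\pi_s\ge p_iH/c_i(x)-1$.

The conditional mean of $e^{-X_s}$ is at most $e^{-\pi_s/2}$. By Markov's inequality, $\sum_s X_s\ge\frac12\sum_s\pi_s-L$ with probability at least $1-e^{-L}$. In that case $N_i^+(x)\ge p_iH/(4c_i(x))$. Take a union bound over $i$ and $x$. □

### 7.4 From regret to estimation error

Consider an episode that starts after $t_0\ge H$ slots. Let $\tilde\Psi_i$ correspond to $\tilde g_i$, and put $\epsilon=\epsilon_{t_0}$.

At a state minimizing $\tilde h-h$ we have $\tilde\beta_i\ge\beta_i$ for all $i$. On $\mathcal E$, comparing the two equations (3.1) at this state gives $\tilde\rho\ge(1-\epsilon)\rho^*$. Hence, at every state $n$,
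$$\sum_i p_i\tilde\Psi_i(\tilde\beta_i(n))\ge\frac{\tilde\rho}{1+\epsilon}\ge(1-2\epsilon)\rho^* .$$

Define $\zeta_t=\big(\tilde\Psi_{\theta_t}(b_t)-\Psi_{\theta_t}(b_t)\big)^+\in[0,1]$. Let $\mathbb E_t$ denote expectation given the first $t-1$ slots. By the equality case of (3.2),
$$\mathbb E_t\big[r_t+\tilde h(n(t))-\tilde h(n(t-1))\big]=\sum_i p_i\Psi_i\big(\tilde\beta_i(n(t-1))\big)\ge(1-2\epsilon)\rho^*-\mathbb E_t\zeta_t-\mathbb 1_{\mathcal E^c}.$$
Off $\mathcal E$ the inequality holds because the middle expression is non-negative.

Take expectations and sum over $t>H$. The $\tilde h$ terms telescope within each episode, and contribute at most $3MK\cdot T/H\le3R$. Since $t_0\ge t/2$ and $\rho^*\le Mq$, the $\epsilon$ terms contribute $O(M\sqrt{qLT})=O(\sqrt L\,R)$. Therefore
$$\Delta'\lesssim\sqrt L\,R+\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{t>H}\zeta_t\Big]. \tag{7.5}$$

### 7.5 From estimation error back to regret

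On $\mathcal E$, with errors evaluated at the start of the current episode,
$$\zeta_t\le\frac1T\sum_{x\in\mathcal X,\ x<1}\mathbb 1\{b_t\ge x\}\,\mathrm{err}_{\theta_t}(x).$$
This is an average over $T$ grid points. It is therefore enough to bound $\sum_{t>H}\mathbb 1\{b_t\ge x\}\,\mathrm{err}_{\theta_t}(x)$ uniformly in $x$.

Let $Y_i(x)$ count the slots $t>H$ with $\theta_t=i$ and $b_t\ge x$. Call the $j$-th of them **early** if $j\le2B_i$, and **late** otherwise.

**Late slots.** By Lemma 8(iii), the episode containing the $j$-th slot began with $N_i(x)\ge j-B_i\ge j/2$. By (7.3), the late slots of all groups contribute
$$O\Big(\sum_i\sqrt{LY_i(x)}\Big)=O(\sqrt L\,R).$$

**Early slots.** There are at most $\sum_i 2B_i=4H$ of them. If $K<2L$, they contribute $O(LR)$ and the proof is complete. So let $K\ge2L$.

By (7.4), Lemma 8(iv) and the monotonicity of $c_i$, an early slot of group $i$ has
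$$\mathrm{err}_i(x)\lesssim L\sqrt{\frac1{B_i}\sum_{x'\le x}\mu_i(x')c_i(x')}+\frac{Lc_i(1)}{B_i}.$$
The number of these slots is at most $2B_i$, and also at most $\sqrt{2B_iY_i(x)}$. Since $Y_i$ is non-increasing, together they contribute $O(L\sqrt{Z_i}+Lc_i(1))$, where
$$Z_i:=\sum_{x'\in\mathcal X}Y_i(x')\mu_i(x')c_i(x').$$
This bound does not depend on $x$. By (7.5), Cauchy–Schwarz and Jensen's inequality,
$$\Delta'\lesssim\sqrt L\,R+L\sqrt{m\,\mathbb E\sum_i Z_i}+L\,\mathbb E\sum_i c_i(1). \tag{7.6}$$

**Lemma 9.** *$\mathbb E\sum_i c_i(1)\lesssim R$ and $\mathbb E\sum_i Z_i\lesssim LT+K\Delta'$.*

*Proof.* Let $\bar J$ and $\bar\Lambda$ be the averages of $\mathbb EJ(\lambda_s)$ and $\mathbb E\|\lambda_s\|$ over $s\le H$. The first episode earns at most $H\rho^*+3MK$ in expectation. By (7.2), $MK/H\le M/R\le1/K$. So Lemma 4 gives
$$\bar J\le\rho^*+12L/K. \tag{7.7}$$
Every multiplier satisfies
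$$J(\lambda)\ge\sum_i p_i(\lambda_i-1)^+\ge q\big(\|\lambda\|/2-M\big).$$
Combining this with (7.7), $\rho^*\le Mq$ and $q\ge12L/R$, we get
$$K\bar\Lambda\le4MK+24L/q\le6R. \tag{7.8}$$
The first claim follows, since $\mathbb E\sum_i c_i(1)\le m+K(m+\bar\Lambda)$.

The functions $c_i$ are fixed once the first episode ends. Averaging over the price in each later slot gives
$$\mathbb E\sum_i Z_i=\mathbb E\sum_{t>H}W_t\,c_{\theta_t}(D_t)\le T+\frac KH\sum_{s\le H}\mathbb E\sum_{t>H}W_t\big(D_t-v_{\theta_t}-\lambda_{s,\theta_t}\big)^+ .$$
The inner sum is the total overpayment of the later episodes relative to $\lambda_s$. By (2.1) it is at most
$$\sum_{t>H}(v_{\theta_t}+\lambda_{s,\theta_t}-D_t)^+-\sum_{t>H}r_t-\lambda_s\cdot\big(n(T)-n(H)\big).$$
Take expectations, average over $s$, and apply (3.4) to $n(T)$ and $n(H)$. By (7.7) and (7.8), the result is at most
$$\Delta'+(T-H)(\bar J-\rho^*)+K\bar\Lambda\le\Delta'+12LT/K+6R .$$
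Since $KR\le T$, the second claim follows. □

Substituting Lemma 9 into (7.6) gives
$$\Delta'\lesssim L^{3/2}R+L\sqrt{MK\Delta'} .$$
Hence $\Delta'\lesssim L^{3/2}R+L^2MK\lesssim L^{3/2}R$, by (7.2). This proves Theorem 5. □

## 8 Appendix B - Proofs of the lower bounds

### 8.1 Many groups: Theorem 6(a)

**Instances.** Let $\tau=T/(4m-3)$ and $\gamma=A\sqrt\tau$, where $A$ is a large absolute constant. Choose $C\ge A^3$ large. Then $C\sqrt{\tau\ln T}\le K\le\tau$ and $\gamma\le K/10$.

All values equal 1. Group 1 has probability $\tau/T$ and price 0. Each group $i\ge2$ has probability $4\tau/T$ and a hidden sign $s_i$. The signs are independent and uniform. In each slot,
$$P(\theta=i,\ D=0)=\frac{\tau+K+2s_i\gamma}T,\qquad P(\theta=i,\ D=\tfrac12)=\frac\gamma T,$$
and the other users of group $i$ have price 1. The outcomes $(i,0)$ and $(i,1)$ each have probability at least $\tau/T$.

A user is **wanted** if its price is 0, or if its price is $1/2$ and its group has sign $-1$. A **mistake** is winning an unwanted user of price $1/2$, or losing a wanted user of price $1/2$.

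Let $A_1$ be the total number of users of group 1. Define $\bar r$ as the sum of:

- $A_1$, for group 1;
- $A_1+K$, for each group of sign $+1$;
- the total of $1-D_t$ over its wanted users, for each group of sign $-1$.

Parity forces $n_i(T)\le A_1+K$. So every policy earns at most $\bar r$ minus half its number of mistakes.

**The learner makes many mistakes.** Flipping $s_i$ moves mass $4\gamma/T$ between $(i,0)$ and $(i,1)$. The Kullback–Leibler divergence per slot is at most the $\chi^2$ divergence, which is at most $32A^2/T$. By Pinsker's inequality, histories of length at most $T/(64A^2)$ are within total variation $1/2$.

After such a history, the learner's bid for group $i$ is on the wrong side of $1/2$ with probability at least $1/4$, on average over $s_i$. Each group $i\ge2$ thus causes at least
$$\frac\gamma T\cdot\frac14\cdot\frac T{64A^2}=\frac{\sqrt\tau}{256A}$$
mistakes in expectation.

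**An informed policy nearly earns $\bar r$.** This policy wins each wanted user whenever parity allows. For $i\ge2$, let $X_i(t)$ be the number of wanted users of group $i$ minus the number of users of group 1, up to slot $t$. Its mean is $(K+2\gamma)t/T$ if $s_i=1$, and $(K-\gamma)t/T$ if $s_i=-1$.

Let $X_i^*=\max_t|X_i(t)-\mathbb EX_i(t)|$. The increments are bounded and have variance at most $4\tau/T$. Doob's inequality gives $\mathbb E(X_i^*)^4\lesssim\tau^2$, so
$$\mathbb E(X_i^*-\gamma)^+\le\mathbb E(X_i^*)^4/\gamma^3\lesssim\sqrt\tau/A^3 .$$
By the maximal form of Bernstein's inequality, all $X_i^*\le K/10$ except with probability at most $T^{-4}$, when $C$ is large.

Consider the process that wins all users of group 1, and wins a wanted user of group $i$ unless $n_i-n_1=K$. It satisfies
$$n_i(t)-n_1(t)=\min\Big\{X_i(t),\ K+\min_{t'\le t}\big(X_i(t)-X_i(t')\big)\Big\}.$$
If all $X_i^*\le K/10$, these differences lie in $[-K/10,K/2]$ for $t\le T/3$, and in $[0,K]$ afterwards. The process then satisfies parity, and its refusals are forced. So it coincides with the informed policy.

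On this event, a group of sign $-1$ falls short of its term in $\bar r$ by at most
$$\max_t(X_i(t)-K)^+\le(X_i^*-\gamma)^+ .$$
A group of sign $+1$ falls short by at most
$$(X_i^*-\gamma)^++\max_t\big(X_i(t)-X_i(T)\big).$$
Read backwards in time, the last term is the maximum of a walk whose up and down probabilities have ratio at most $\tau/(\tau+K)$. Its mean is at most
$$\sum_{j\ge1}\Big(\frac\tau{\tau+K}\Big)^j=\frac\tau K\le\frac{\sqrt\tau}{A^3}.$$
Since $\bar r\le2T^2$, the exceptional event costs at most $1\le\sqrt\tau/A^3$.

The regret, averaged over the signs, is therefore at least
$$(m-1)\sqrt\tau\,\Big(\frac1{512A}-O(A^{-3})\Big).$$
For $A$ large this is at least $c\sqrt{mT}$. □

### 8.2 Any fixed constraint: Theorem 6(b)

Constants here may depend on $m$ and $K$. Let $p_i=v_i=1/m$. All prices are 0, except that a user of group 1 has price 0 with probability $\alpha$ and price $d$ otherwise. We choose $d$ below.

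First declare the priced users unwinnable and apply Lemma 2. This gives $\rho_\alpha$, $h_\alpha$ and
$$\rho_\alpha=\sum_{i\text{ open}}p_i'\,\beta_i(n),\qquad p_1'=\alpha/m,\quad p_i'=1/m\ \ (i\ge2),$$
with all terms non-negative. So the greedy policy, which wins every free user it can, is optimal. Moreover
$$\beta_1(n)\le f(\alpha):=m\rho_\alpha/\alpha,$$
with equality at $n^*=(0,K,\dots,K)$, where only group 1 is open.

All groups are won at the same long-run rate. Hence $f(\alpha)$ is the stationary probability that group 1 is open under the greedy policy. This chain is irreducible for $\alpha>0$, so $f$ is a rational function with values in $(0,1)$. At $\alpha=0$ the chain is absorbed in $n^*$, so $f(\alpha)\to1$ as $\alpha\to0$.

We can thus fix $\alpha_0\in(0,1)$ with $f'(\alpha_0)\ne0$, and set $d=f(\alpha_0)$. For small $\epsilon$ there are $\alpha_\pm=\alpha_0+O(\epsilon)$ with $f(\alpha_\pm)=d\pm\epsilon$.

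Now allow priced wins, and let $W$ be their number. Summing the identity in (3.2) with $h_\alpha$ shows that every policy satisfies
$$\mathbb E_\alpha\sum_t r_t\le T\rho_\alpha+(f(\alpha)-d)\,\mathbb E_\alpha W+O(1).$$
Equality holds up to $O(1)$ for the greedy policy. It also holds for the greedy policy that additionally pays $d$ in state $n^*$. From any state, the latter makes a priced win within a bounded time with probability bounded below. So it has $\mathbb E_\alpha W\ge wT-O(1)$ for some $w>0$, uniformly for $\alpha$ near $\alpha_0$.

The regrets of a learner in the two markets therefore satisfy
$$\Delta_-\ge\epsilon\,\mathbb E_-W-O(1),\qquad\Delta_+\ge\epsilon\,(wT-\mathbb E_+W)-O(1).$$
The two laws of the history have divergence $O(T\epsilon^2)$. Take $\epsilon=c'/\sqrt T$ with $c'$ small. Pinsker's inequality gives $|\mathbb E_+W-\mathbb E_-W|\le wT/2$, so $\Delta_++\Delta_-\ge c'w\sqrt T/2-O(1)$. □

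### 8.3 Overlapping attributes: Theorem 7

**Instances.** There are ten ways to split the types $1,\dots,6$ into two triples. Encode each split by signs $\chi_1,\dots,\chi_6$. The partial sums, including 0, span a range of at most 3. So we can choose a sign $\chi_9$ with
$$|\chi_9+\chi_1+\dots+\chi_j|\le2\qquad\text{for } 0\le j\le6. \tag{8.1}$$
Each split gives two attributes, one with $(\chi_7,\chi_8)=(1,-1)$ and one with $(-1,1)$. Type $j$ has attribute value $\chi_j$. With $u=n_7-n_8$, attribute-wise 2-parity says that for every split,
$$\Big|\sum_{j\le6}\chi_jn_j+\chi_9n_9\Big|+|u|\le2 .$$

Any three or fewer wins among types 1–6 lie on one side of some split. So while $n_9=0$, at most two such wins are possible. If also $|u|=2$, there has been no such win, and type 9 cannot be won. On the other hand, by (8.1), a policy whose first win is of type 9 can then cycle through types $1,\dots,6$ forever.

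All prices are 0. Types 1–6 have value 1, types 7 and 8 have value $\delta=10^{-5}$, and type 9 has value 0. In market $P_0$ the type is uniform on $\{1,\dots,8\}$. In market $P_1$ type 9 has probability $\omega=1/(32T)$, and otherwise the type is drawn as in $P_0$.

Let $Z$ be the learner's expected number of slots $t\le T/2$ that begin with $|u|=2$, under $P_0$.

**Case $Z\le T/10$.** Work in $P_0$, and let $W'_t$ indicate a win of type 7 or 8. Checking $|u_{t-1}|=0,1,2$ gives, for every policy,
$$\mathbb E_t\Big[W'_t-\frac{u_t^2-u_{t-1}^2}5\Big]\le\frac15,\qquad\mathbb E_t\Big[W'_t-\frac{u_t^2-u_{t-1}^2}3\Big]\le\frac16+\frac{\mathbb 1\{|u_{t-1}|=2\}}{12}.$$
The first is an equality for the policy that wins only types 7 and 8, whenever it can. So $\mathrm{OPT}\ge\delta T/5-O(1)$. For the learner, use the second inequality up to $T/2$ and the first afterwards. Its regret is at least
$$\delta\,(T/60-Z/12)-O(1)\ge\delta T/120-O(1).$$

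**Case $Z>T/10$.** Work in $P_1$. Let $\mathcal A$ be the event that the first user of type 9 arrives by slot $T/2$, while the learner has $|u|=2$. Then
$$P_1(\mathcal A)\ge\omega(1-\omega)^{T}Z\ge1/640 .$$

An informed policy simulates the learner and copies its wins, except those of types 7 and 8. This is feasible and costs at most $\delta T$. If $\mathcal A$ occurs, the policy has won nothing so far. It then wins the user of type 9 and starts cycling, which earns at least $T/16-O(1)$ in conditional expectation.

On $\mathcal A$ the learner earns at most 2 from types 1–6, unless a second user of type 9 arrives. That has conditional probability at most $1/32$, so these types give it at most $T/32+2$ in conditional expectation. Its regret is at least
$$\frac1{640}\cdot\frac T{32}-\delta T-O(1)\ge3\cdot10^{-5}\,T-O(1).\qquad\square$$
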